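# How many passes does network-based naive Bayes need on a growing network?

Claude

*Autonomous unpublished manuscript*

**Abstract** The network-based naive Bayes (NNB) rule classifies an arriving node without iteration. Its consistency theorem assumes that all earlier nodes are labelled and that degrees diverge. We determine how much iteration is unavoidable when both assumptions are dropped, for two balanced, symmetric classes with known parameters. Each arrival makes $\kappa$ links on average, and the label correlation across a link is $\rho$. Only the first $\varepsilon n$ nodes are labelled, and the predictors carry information at most $\varepsilon$. Put $\beta=\kappa\rho^2$ and $L=\log(1/\varepsilon)$, and let $n\to\infty$ before $\varepsilon\to0$. We find the least number of passes of neighbour-to-neighbour updates that beats random guessing by a small fixed margin. It is one for $\beta>1$, of order $\log^*L$ for $\beta=1$, and $2\log L/\log\{\beta/(1-\beta)\}+O(1)$ for $1/2<\beta<1$. It is asymptotic to $L/(2\log L)$ for $\beta=1/2$, and of order $L$ for $1/4<\beta<1/2$. The lower bounds allow arbitrary update functions, unlimited memory at the nodes, and all visiting orders chosen independently of the data. For $\beta\leqslant1/4$, no classifier achieves a fixed margin.

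**Keywords** collective classification, growing network, lower bound, naive Bayes, phase transition

**MSC(2020)** 62H30, 05C80, 91D30

## 1 Introduction

Collective classification is a standard way to label the nodes of a network (see [9, 11]). It sweeps through the unlabelled nodes repeatedly, revising each in the light of its neighbours. Huang et al. [7] observed that the iteration can be expensive and that its theory is unclear. Their network-based naive Bayes (NNB) rule avoids it by classifying each node once, on arrival. They proved consistency for link probabilities of order $n^{-\gamma}$, under conditions that all require $\gamma<1$ and the labels of all earlier nodes.

A deployed classifier may have neither advantage. New users may make only a few links, which is the boundary case $\gamma=1$. The network also keeps growing after the training labels have been collected. It is therefore natural to ask when a single pass still works, and how many passes are necessary when it does not.

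Several lines of work are close to this question. For the static two-class block model, a vanishing fraction of labels does not move the Kesten–Stigum threshold (see [8, 10]). Wu et al. [15] reveal a static block model one node at a time. They show that local streaming algorithms fail without side information, and that with side information streaming belief propagation matches its offline version. Baranwal [1] gives logarithmic upper bounds on the useful depth of message passing and leaves matching lower bounds open. For growing networks, Briend et al. [3] find thresholds for a majority vote taken once at each arrival. Community recovery in other growth models is studied in [5, 14]. An iterated logarithm also appears in [6], as an upper bound for finding one hidden community. To our knowledge, the optimal number of passes over all visiting orders has not been determined for a growing network.

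We determine it for the symmetric two-class NNB model with $\gamma=1$, few labels and weak predictors, when the aim is a small fixed advantage over guessing. The answer has six regimes. One pass succeeds exactly when the signal strength exceeds $1$, whereas unrestricted classification succeeds exactly when it exceeds $1/4$. Avoiding iteration thus costs a factor of four in the number of links. Between the two thresholds the number of passes changes order again, at $1/2$. The main tool is a bound on the information transmitted in one pass that does not depend on the visiting order.

Some ingredients are known. Without labels, our network is essentially the uniformly grown random graph, whose critical constant $1/4$ goes back to Shepp [13] (see also [2]). Our lowest threshold combines that constant with the Kesten–Stigum bound. The reduction to trees follows [10], and the information inequalities on trees adapt [4]. Alternating the direction of the passes is an old device for shortest paths (see [16]).

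Section 2 gives the model, the classifiers and the theorems. Section 3 illustrates the thresholds, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Methodology

### 2.1 Network-based naive Bayes model with growth

Number the nodes $1,\ldots,n$ in order of arrival. The labels $Y_i$ are independent and uniform on $\{-1,1\}$. Given the labels, the binary predictor vectors $X_i$ are independent and follow a naive Bayes model. This model may depend on $\varepsilon$ but not on $n$. Its strength is measured by
$$\eta=\mathrm E[\{\mathrm E(Y_i\mid X_i)\}^2].$$
Write $a_{ij}=1$ if node $i$ follows node $j$. Given all labels $\mathbb Y$ and predictors $\mathbb X$, the links are independent, with
$$\mathrm P(a_{ij}=1\mid\mathbb Y,\mathbb X)=\min\Big\{1,\frac{\kappa(1+\rho Y_iY_j)}{2\max(i,j)}\Big\},\qquad i\ne j.\tag{2.1}$$
Thus the $i$-th arrival links to its predecessors as in [7], with probabilities of order $i^{-1}$, and existing links persist. We call $i$ and $j$ neighbours, and write $i\sim j$, if $a_{ij}+a_{ji}\geqslant1$. A late arrival has about $\kappa$ earlier neighbours on average.

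The labels of the first $m=\lfloor\varepsilon n\rfloor$ nodes are observed. The arrival order and the parameters are known. The *gain* of a classifier over random guessing is
$$G_n=\frac1{n-m}\sum_{i>m}\{2\mathrm P(\hat Y_i=Y_i)-1\}.$$

### 2.2 Classification rules

An *$r$-pass classifier* keeps a state of unrestricted size at each node. Initially, the state of node $i$ consists of $i$, $X_i$, private random numbers, and $Y_i$ if $i\leqslant m$. Labelled nodes are never updated.

Each pass visits every unlabelled node once. The orders may be random and may change from pass to pass, but they are independent of the data. A visited node replaces its state by an arbitrary function of that state, its own links, and the current states of its neighbours. After $r$ passes, $\hat Y_i$ is a function of the state of node $i$.

This class contains iterative classification, Gibbs sampling and label propagation in their neighbour-based forms, with the labelled nodes held fixed. It also contains synchronous updates, since a node can retain its previous states. The NNB rule, used with the true parameters and fed its own earlier predictions, is a one-pass classifier.

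Our upper bounds use belief propagation. Let $h(X_i)$ be half the naive Bayes log-likelihood ratio of class $1$ against class $-1$. A visit to node $i$ sets
$$h_i=h(X_i)+\sum_{j\sim i}\operatorname{artanh}(\rho M_{j\to i}),\qquad M_{i\to j}=\tanh\{h_i-\operatorname{artanh}(\rho M_{j\to i})\}.\tag{2.2}$$
Initially $M_{j\to i}=Y_j$ if $j$ is labelled, and $M_{j\to i}=\tanh h(X_j)$ otherwise. The prediction is the sign of the last value of $h_i$. This is the NNB score with unknown labels replaced by beliefs. The *alternating rule* runs (2.2) in arrival order in odd passes and in reverse order in even passes.

For $\delta>0$, let $R(\varepsilon,\delta)$ be the least $r$ for which some sequence of $r$-pass classifiers satisfies $\liminf_{n\to\infty}G_n\geqslant\delta$.

### 2.3 Theoretical properties

We work under the following condition.

(C1) The constants $\kappa>0$ and $\rho\in(0,1)$ are fixed, and $\eta\leqslant\varepsilon$.

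The predictors may be absent. Some bound on $\eta$ is needed, since predictors of fixed strength give a fixed gain without any pass. Put $\beta=\kappa\rho^2$ and $L=\log(1/\varepsilon)$. Let $\log^*L$ be the number of successive logarithms needed to reduce $L$ to at most $1$.

**Theorem 2.1.** *Assume the model of Subsection 2.1 and* (C1), *with $\beta>1/4$. There is $\delta_0=\delta_0(\beta)>0$ such that, for each fixed $\delta\in(0,\delta_0)$, the following hold for $R=R(\varepsilon,\delta)$ as $\varepsilon\to0$.*

1. *If $\beta>1$, then $R=1$ for small $\varepsilon$, and one may take $\delta_0=1-1/\beta$.*
2. *If $\beta=1$, then $\log^*L-O(1)\leqslant R\leqslant2\log^*L+O(1)$.*
3. *If $1/2<\beta<1$, then $R=\dfrac{2\log L}{\log\{\beta/(1-\beta)\}}+O(1)$.*
4. *If $\beta=1/2$, then $R=\{1+o(1)\}\dfrac{L}{2\log L}$.*
5. *If $1/4<\beta<1/2$, then $R$ is of exact order $L$.*

*The alternating rule attains all the upper bounds. The lower bounds hold for every fixed $\delta>0$. The implied constants depend only on $\kappa$, $\rho$ and $\delta$.*

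**Theorem 2.2.** *Assume the model of Subsection 2.1 and* (C1), *with $\beta\leqslant1/4$. Every sequence of classifiers based on the whole network, all predictors and the observed labels satisfies $\limsup_{n\to\infty}G_n\leqslant2\varepsilon^{1/4}$.*

The transition at $1/2$ can be understood as follows. Suppose that $\beta<1$ and that the oldest fraction $b$ of the nodes is well classified. A forward pass leaves information of order $b^{1-\beta}$ at the youngest nodes. Old nodes have many younger neighbours, so a backward pass can collect this information. It classifies the oldest fraction $b^{(1-\beta)/\beta}$, which is a gain of a power of $b$ exactly when $\beta>1/2$. Part 3 shows that no other choice of orders or update functions saves more than a bounded number of passes.

**Remark 2.1.** Growth is what makes so few passes possible. Replace $\max(i,j)$ by $n$ in (2.1). Appendix A applies with the same replacement, and in its notation each visit multiplies $n^{-1}\sum_jx_j+\eta/\beta$ by at most $1+\beta/n$. The static network therefore needs at least $L/\beta-O(1)$ passes, for every fixed $\beta$.

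## 3 Numerical illustration

In the simulations of [7], links between classes are half as likely as links within a class. This corresponds to $\rho=1/3$ and $\beta=\kappa/9$. Table 1 evaluates the theorems for this choice. Its entries are not simulation results.

**Table 1** Passes needed for a small fixed gain when $\rho=1/3$

| Links per arrival | Number of passes as $\varepsilon\to0$ |
|---|---|
| $\kappa\leqslant2.25$ | no classifier succeeds |
| $2.25<\kappa<4.5$ | of order $L$ |
| $\kappa=4.5$ | asymptotic to $L/(2\log L)$ |
| $\kappa=6$ | $2\log_2L+O(1)$ |
| $\kappa=8$ | $\frac23\log_2L+O(1)$ |
| $\kappa=9$ | of order $\log^*L$ |
| $\kappa>9$ | $1$ |

For example, with $\kappa=12$, one pass of (2.2) has limiting accuracy at least $62.5\%$, however small $\varepsilon$ is. With $\kappa=8$, the best limiting accuracy of a one-pass classifier tends to $50\%$ as $\varepsilon\to0$.

## 4 Concluding remarks

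In the model studied here, classification without iteration extends to bounded degrees and a vanishing labelled fraction exactly when $\beta>1$. For $1/4<\beta\leqslant1$, collective classification with an unbounded number of passes is necessary.

Four questions remain. First, the leading constants in parts 2 and 5 of Theorem 2.1 are not determined. Second, our upper bounds concern a small fixed gain, and we have not shown that the same number of passes approaches the Bayes accuracy. Third, the lower bounds do not cover data-dependent orders, globally shared statistics, or $\varepsilon$ shrinking with $n$. Fourth, unbalanced classes and more than two classes are not treated.

## References

1. Baranwal A R. The value of depth in message passing on sparse graphs: A Kesten-Stigum dichotomy. arXiv:2607.16676, 2026
2. Bollobás B, Janson S, Riordan O. The phase transition in the uniformly grown random graph has infinite order. Random Structures Algorithms, 2005, 26: 1–36
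3. Briend S, Devroye L, Lugosi G. Broadcasting in random recursive dags. arXiv:2306.01727, 2023
4. Evans W, Kenyon C, Peres Y, et al. Broadcasting on trees and the Ising model. Ann Appl Probab, 2000, 10: 410–433
5. Hajek B, Sankagiri S. Community recovery in a preferential attachment graph. arXiv:1801.06818, 2018
6. Hajek B, Wu Y, Xu J. Recovering a hidden community beyond the Kesten-Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786, 2015
7. Huang D Y, Guan G Y, Zhou J, et al. Network-based naive Bayes model for social network. Sci China Math, 2018, 61: 627–640
8. Kanade V, Mossel E, Schramm T. Global and local information in clustering labeled block models. arXiv:1404.6325, 2014
9. Macskassy S A, Provost F. Classification in networked data: A toolkit and a univariate case study. J Mach Learn Res, 2007, 8: 935–983
10. Mossel E, Neeman J, Sly A. Reconstruction and estimation in the planted partition model. Probab Theory Related Fields, 2015, 162: 431–461
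11. Neville J, Jensen D. Iterative classification in relational data. In: AAAI Workshop on Learning Statistical Models from Relational Data. Palo Alto: AAAI Press, 2000, 42–49
12. Nguyen H N, Onak K. Constant-time approximation algorithms via local improvements. In: 49th IEEE Symposium on Foundations of Computer Science, 2008, 327–336
13. Shepp L A. Connectedness of certain random graphs. Israel J Math, 1989, 67: 23–33
14. Wang J, Xu M. Community detection on a randomly growing network. arXiv:2606.07447, 2026
15. Wu Y, Bateni M, Linhares A, et al. Streaming belief propagation for community detection. arXiv:2106.04805, 2021
16. Yen J Y. An algorithm for finding shortest routes from all source nodes to a given destination in general networks. Quart Appl Math, 1970, 27: 526–530

## Appendix A Reduction to a scalar recursion

Throughout, $t_i=i/n$, and $c,C$ are positive constants depending only on $\kappa$ and $\rho$. Our estimates are uniform in the visiting orders, so we condition on the orders. Time is counted in visits.

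Consider a random tree whose root has type $i$ and a uniform label. A vertex of type $j>m$ has independent $\mathrm{Poisson}\{\kappa/\max(j,l)\}$ numbers of children of each type $l\ne j$, $1\leqslant l\leqslant n$. Vertices of type at most $m$ are leaves. Each child independently copies its parent's label with probability $(1+\rho)/2$ and takes the opposite label otherwise. Edges have independent uniform directions, and initial states are generated as in Section 2. A vertex is visited whenever its type is visited.

The *view* of a vertex is at first its initial state. At a visit, it becomes the initial state together with the edges to the children and the children's current views. For the tree with root type $i$, put
$$x_i=\mathrm E[\{\mathrm E(Y_{\rm root}\mid\text{current view of the root})\}^2].$$
We call $(x_i)$ the *profile*. Always $x_i=1$ for $i\leqslant m$, and initially $x_i=\eta$ for $i>m$.

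**Lemma A.1.** *Fix $\varepsilon$ and $r$, and let $\bar x$ be the average of $x_i$ over $i>m$ after $r$ passes. As $n\to\infty$, every classifier with these visiting orders has $G_n\leqslant\bar x^{1/2}+o(1)$. For $r\geqslant1$, the rule* (2.2) *has $G_n\geqslant\bar x-o(1)$.*

*Proof.* The final state of node $i$ depends only on the links, and the initial states, of unlabelled nodes reached from $i$ by walks with decreasing visit times, and on the initial states of their neighbours. Erasing loops turns such a walk into a path with decreasing visit times. On the tree, the state of the root is therefore a function of its view.

We count these paths as in [12]. A path with $k$ unlabelled nodes after $i$ is specified by $k$ of the at most $rn$ visits. Given the labels, each of its edges is present with probability at most $2\kappa/(\varepsilon n)$. The expected number of such paths is thus at most $(2\kappa r/\varepsilon)^k/k!$, and the same bound holds on the tree. Up to an arbitrarily small probability, the output at $i$ is determined by a neighbourhood of fixed radius, explored without expanding labelled nodes.

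Explore this neighbourhood one node at a time, exposing the labels of the nodes found. When $s$ nodes have been found, the other labels are conditionally independent with bias $O(s/n)$, where constants may depend on $\varepsilon$. An unexposed node $l$ is a neighbour of the node $j$ being expanded with probability $\kappa/\max(j,l)+O(s/n^2)$. If so, their labels agree with probability $(1+\rho)/2+O(s/n)$. A reciprocated link, or a further link to a node already found, has probability $O(s/n)$. By Poisson approximation, each step can be coupled with the tree with failure probability $O(s/n)$. The tree neighbourhood has bounded expected size, so the whole coupling succeeds with probability $1-o(1)$, uniformly in $i>m$.

On the tree, induction over the visits shows that each upward message in (2.2) is the posterior mean of the sender's label given its view. Likewise $\tanh h_i$ is the posterior mean $M$ of the root. The optimal gain from the view is $\mathrm E|M|$, which lies between $x_i$ and $x_i^{1/2}$. Averaging over $i$ and applying Jensen's inequality completes the proof. □

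Put $\omega=1-\rho$, $\phi(z)=z/(1+z)$ and $\psi(z)=(1-e^{-\omega z})/\omega$.

**Lemma A.2.** *Let $z=\beta\sum_{j\ne i}x_j/\max(i,j)$ just before a visit to $i$. After the visit,*
$$\phi(z)\leqslant x_i\leqslant\eta+\psi(z).\tag{A.1}$$

*Proof.* Let $Y$ be the root label and $M$ its posterior mean. Let $M_v$ be the posterior mean of the label of a child $v$ given the child's view. If $v$ has type $j$, then $\mathrm EM_v=0$ and $\mathrm E(M_vY_v)=x_j$, so $\mathrm E(M_v\mid Y_v)=x_jY_v$.

Given $Y$, the sum $T=\rho\sum_vM_v$ is compound Poisson. Hence $\mathrm E(T\mid Y)=zY$ and $\mathrm E\operatorname{var}(T\mid Y)=z$. By the Cauchy–Schwarz inequality,
$$z^2=\{\mathrm E(MT)\}^2\leqslant x_i(z+z^2),$$
which is the lower bound.

For the upper bound, take two observations that are independent given $Y$. Let their posterior means be $N_1$ and $N_2$, with $|N_2|\leqslant\rho$, and put $s_k=\mathrm EN_k^2$. Their joint law has density $1+N_1N_2$ with respect to the product of the marginals, whose expectation we denote by $\mathrm E_0$. The joint posterior mean is $(N_1+N_2)/(1+N_1N_2)$. Its second moment $s$ satisfies
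$$1-s=\mathrm E_0\frac{(1-N_1^2)(1-N_2^2)}{1+N_1N_2}\geqslant(1-s_1)(1-s_2)-\mathrm EN_1^3\,\mathrm EN_2^3\geqslant1-s_1-s_2+\omega s_1s_2.$$
Here we used $(1+u)^{-1}\geqslant1-u$ and $\mathrm EN_k=0$. Equivalently, $1-\omega s\geqslant(1-\omega s_1)(1-\omega s_2)$.

Condition on the types of the children, which are independent of $Y$. Start with the root's predictors and add the children one at a time. A child of type $j$ has $N_2=\rho M_v$ and $s_2=\rho^2x_j$. Averaging over the Poisson numbers of children gives $1-\omega x_i\geqslant(1-\omega\eta)e^{-\omega z}$, which implies the upper bound. □

We will also use
$$\psi(z)\leqslant z,\qquad\psi(z)\leqslant(1-\zeta)z+\zeta^2/\omega\quad(0<\zeta<1).\tag{A.2}$$
The second inequality holds because the maximum of $\psi(z)-(1-\zeta)z$ is $\{\zeta+(1-\zeta)\log(1-\zeta)\}/\omega$.

## Appendix B A lemma for arbitrary visiting orders

**Lemma B.1.** *Let $0<\theta<1$, and let $\prec$ be any total order on $I\subset\{1,\ldots,n\}$. Suppose that nonnegative numbers satisfy*
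$$y_i\leqslant w_i+\theta\sum_{j\prec i}\frac{y_j}{\max(i,j)},\qquad i\in I.$$
*Then $y_i\leqslant w_i+\sum_{j\in I\setminus\{i\}}\Gamma_{ij}w_j$, where the $\Gamma_{ij}\geqslant0$ satisfy*
$$\Gamma_{ij}\leqslant\frac{\min(i,j)^{-\theta}\max(i,j)^{\theta-1}}{(1-\theta)^2},\qquad1+\sum_{j}\Gamma_{ij}\leqslant\frac{(n/i)^\theta}{1-\theta}.\tag{B.1}$$

*Proof.* Repeated substitution gives the bound on $y_i$, with $\Gamma_{ij}$ equal to the sum of the weights
$$\prod_{k=1}^{p}\frac{\theta}{\max(v_{k-1},v_k)}$$
over all chains $j=v_0\prec\cdots\prec v_p=i$. A chain is determined by its set of vertices. We bound its weight in terms of that set alone and then sum over all sets.

Write $W(S)=\prod_{v\in S}\theta/v$. For positive integers $u\leqslant u'$, we have $\prod_{u<v\leqslant u'}(1+\theta/v)\leqslant(u'/u)^\theta$. Grouping the sets by their smallest or largest element gives, for every integer $1\leqslant a\leqslant n$,
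$$\sum_{S\subset[1,a)}W(S)\frac{\min(S\cup\{a\})}{a}\leqslant1+\sum_{u<a}\frac\theta a\Big(\frac au\Big)^\theta\leqslant\frac1{1-\theta},\tag{B.2}$$
$$\sum_{S\subset(a,n]}W(S)\frac{a}{\max(S\cup\{a\})}\leqslant1+\sum_{u>a}\frac{\theta a}{u^2}\Big(\frac ua\Big)^\theta\leqslant\frac1{1-\theta}.\tag{B.3}$$

Let $i_0=\min(i,j)$ and $i_1=\max(i,j)$. For a chain, let $S$ be its set of interior vertices, and let $v_-$ and $v_+$ be its smallest and largest vertices. Since
$$\frac1{\max(u,v)}=(uv)^{-1/2}e^{-|\log u-\log v|/2},$$
the weight equals $\theta(i_0i_1)^{-1/2}W(S)e^{-D/2}$, where $D=\sum_k|\log v_k-\log v_{k-1}|$. The chain joins $i_0$ and $i_1$ and reaches both $v_-$ and $v_+$. Therefore
$$D\geqslant\log(i_1/i_0)+2\log(i_0/v_-)+2\log(v_+/i_1),$$
and the weight is at most $i_1^{-1}W(S)(v_-/i_0)(i_1/v_+)$. Sum separately over the parts of $S$ below $i_0$, between $i_0$ and $i_1$, and above $i_1$. By (B.2) and (B.3), the total is at most $i_1^{-1}(i_1/i_0)^\theta(1-\theta)^{-2}$. This is the first bound in (B.1).

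For the second bound, let $S'=\{v_0,\ldots,v_{p-1}\}$. The weight also equals $W(S')\prod_k\min(1,v_{k-1}/v_k)$. Telescoping from $v_-$ to the end of the chain shows that this is at most $W(S')v_-/i$. Sum over all $S'$ not containing $i$, with the empty set contributing $1$. The part below $i$ gives at most $(1-\theta)^{-1}$ by (B.2), and the part above $i$ gives at most $(n/i)^\theta$. □

## Appendix C Proof of Theorem 2.1

Steps 1 and 2 prove the lower bounds. Steps 3–6 prove the upper bounds.

**Step 1. The effect of one arbitrary pass.** For $0<p<1$ and $\varepsilon\leqslant b<1$, call the profile *$(p,b)$-bounded* if $x_i\leqslant(b/t_i)^p$ for all $i$. Write $\ell=\log(1/b)$. We use only $p=1/2$ and, when $1/2<\beta<1$, the values $p=\beta$ and $p=1-\beta$.

By (C1), the initial profile is $(p,\varepsilon)$-bounded, so we start from $\ell=L$. A $(p,b)$-bounded profile has $\bar x\leqslant b^p/\{(1-p)(1-\varepsilon)\}$. By Lemma A.1, gain $\delta$ is impossible while $\ell\geqslant\ell_0$, where $\ell_0=\ell_0(\kappa,\rho,\delta)$ is a sufficiently large constant. In particular, $R\geqslant1$ for small $\varepsilon$.

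Suppose that the profile is $(p,b)$-bounded before a pass, with $\ell\geqslant\ell_0$ and $n\geqslant2/\varepsilon$. Let $x'$ be the profile after the pass. Order $I=\{i:t_i>b\}$ by the times of the visits. Nodes outside $I$ satisfy $x_j\leqslant1\leqslant(b/t_j)^p$ throughout the pass. Nodes in $I$ satisfy $x_j\leqslant(b/t_j)^p$ until they are visited. Moreover,
$$\sum_{j=1}^n\frac{t_j^{-p}}{\max(i,j)}\leqslant\int_0^1\frac{s^{-p}\,ds}{\max(s,t_i)}\leqslant\frac{t_i^{-p}}{p(1-p)}.$$
Hence (A.1) and (A.2) give, for $i\in I$,
$$x_i'\leqslant C(b/t_i)^p+\xi+\theta\sum_{j\prec i}\frac{x_j'}{\max(i,j)}.$$
For $\beta<1$ we take $\theta=\beta$ and $\xi=0$. For $\beta=1$ we take $\zeta=\ell^{-1/2}\leqslant1/4$, $\theta=1-\zeta$ and $\xi=\zeta^2/\omega$.

Apply Lemma B.1. The function $s\mapsto\min(s,t)^{-\theta}\max(s,t)^{\theta-1}s^{-p}$ is decreasing, so the resulting sum is bounded by an integral. For $t=t_i>b$ we obtain
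$$x_i'\leqslant\frac{Cb^p}{(1-\theta)^2}\Big\{t^{-p}+t^{\theta-1}\int_{b/2}^ts^{-\theta-p}ds+t^{-\theta}\int_t^1s^{\theta-1-p}ds\Big\}+\frac{\xi t^{-\theta}}{1-\theta}.\tag{C.1}$$
For $t\leqslant b$, any bound $(b'/t)^{p'}$ with $b'\geqslant b$ holds trivially.

**Step 2. Counting the passes.**

*Case 1: $\beta<1/2$.* With $p=1/2$, (C.1) gives $x_i'\leqslant C(b/t)^{1/2}$. A pass replaces $\ell$ by $\ell-C$, so $R\geqslant(L-\ell_0)/C$.

*Case 2: $\beta=1/2$.* With $p=1/2$, (C.1) gives $x_i'\leqslant C\ell(b/t)^{1/2}$. A pass replaces $\ell$ by $\ell-2\log\ell-C$. Thus $R\geqslant(L-\ell_0)/(2\log L+C)$.

*Case 3: $1/2<\beta<1$.* Put $q=(1-\beta)/\beta<1$. From (C.1),
$$x_i'\leqslant C\ell(b/t)^{1-\beta}\quad\text{if }p=\beta,\qquad x_i'\leqslant C\ell\,b^{1-\beta}t^{-\beta}\quad\text{if }p=1-\beta.$$
Starting from $p=\beta$, two passes return to $p=\beta$ and replace $\ell$ by $q\ell-C\log\ell$. They therefore reduce $\log\ell$ by $\log(1/q)+O(\ell^{-1}\log\ell)$. The error terms have a bounded sum, because $\ell$ decreases at least geometrically. Hence $R\geqslant2\log L/\log(1/q)-O(1)$.

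*Case 4: $\beta=1$.* Take $p=1/2$. Since $\theta\geqslant3/4$, the integrals in (C.1) are at most $Cb^{1/2-\theta}$ and $C$, respectively. Thus
$$x_i'\leqslant C(\zeta^{-2}b^\zeta+\zeta)/t=C(\ell e^{-\sqrt\ell}+\ell^{-1/2})/t\leqslant C\ell^{-1/2}/t.$$
As $x_i'\leqslant(x_i')^{1/2}$, the new profile is $(1/2,C\ell^{-1/2})$-bounded. A pass replaces $\ell$ by $\frac12\log\ell-C$. If $\ell\geqslant\lambda/4$ with $\lambda$ large, the new value is at least $(\log\lambda)/4$. Iterating gives $R\geqslant\log^*L-O(1)$.

**Step 3. A lower profile for the alternating rule.** Start with the value $1$ at labelled nodes and $0$ elsewhere. At each visit assign the value $\phi(z)$, with $z$ computed from the current values as in Lemma A.2. By induction, these values never decrease and never exceed $x_i$.

For a function $f$ on $(0,1]$, define
$$u_f(t)=\frac1t\int_0^tf(s)\,ds,\qquad v_f(t)=\int_t^1\frac{f(s)}s\,ds.$$
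In the limit $n\to\infty$, a pass changes the lower profile from $f$ to $g$. Here $g=1$ on $(0,\varepsilon]$, and on $(\varepsilon,1]$,
$$g=\phi\{\beta(u_g+v_f)\}\ \ \text{(forward)},\qquad g=\phi\{\beta(u_f+v_g)\}\ \ \text{(backward)}.\tag{C.2}$$
Indeed, these are Lipschitz differential equations for $tu_g$ and $v_g$ on $[\varepsilon,1]$. The discrete recursions are their Euler schemes, up to uniformly vanishing errors in the right-hand sides. They therefore converge uniformly for any fixed number of passes.

On all of $(0,1]$, we have $g\geqslant f$, and (C.2) holds with "$\geqslant$". By Lemma A.1, it suffices to make $\int_\varepsilon^1f$ exceed a positive constant depending only on $\beta$.

In a forward pass, $u=u_g$ satisfies
$$\frac{du}{d\log t}=g-u\geqslant\phi(\beta u)-u,\qquad\text{and so}\qquad\frac{d(1/u)}{d\log t}\leqslant\frac{1-\beta}{u}+\beta^2.\tag{C.3}$$
If $\beta>1$, then $\phi(\beta u)\geqslant u$ for $u\leqslant1-1/\beta$. Since $u(\varepsilon)=1$, it follows that $u\geqslant1-1/\beta$ throughout the first pass. Hence $g\geqslant\phi(\beta-1)=1-1/\beta$. This proves part 1.

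**Step 4. The range $1/2<\beta\leqslant1$.** Suppose that $f\geqslant1/2$ on $(0,b]$, where $b=e^{-\ell}\leqslant1/2$. Initially this holds with $\ell=L$. By (C.3), after a forward pass we have $u\geqslant a$ on $[1/2,1]$, where
$$a=cb^{1-\beta}\ \text{ if }\beta<1,\qquad a=(2+\ell)^{-1}\ \text{ if }\beta=1.$$
In the following backward pass, put $z=\beta v_g$. Since $g\geqslant\phi(\beta a)$ on $[1/2,1]$, we have $z(1/2)\geqslant ca$. Also $dz/d\log(1/t)\geqslant\beta\phi(z)$, that is,
$$\frac{d(z+\log z)}{d\log(1/t)}\geqslant\beta.$$
Consequently $z\geqslant1$, and so $g\geqslant1/2$, for $t\leqslant ca^{1/\beta}$.

Two passes thus replace $\ell$ by $q\ell+C$ if $\beta<1$, and by $\log(2+\ell)+C$ if $\beta=1$. A constant value of $\ell$, depending only on $\beta$, is reached after $\log L/\log(1/q)+O(1)$ or $\log^*L+O(1)$ pairs of passes, respectively. This proves parts 2 and 3.

**Step 5. The case $\beta=1/2$.** Put $y=\log t$, $U=t^{1/2}u$ and $V=t^{1/2}v$. By (C.2),
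$$\frac{dU}{dy}\geqslant t^{1/2}\phi\Big(\frac{U+V}{2t^{1/2}}\Big)-\frac U2\tag{C.4}$$
in a forward pass, where $V$ belongs to the previous profile. In a backward pass the same holds with $U$ and $V$ exchanged and $d/dy$ replaced by $-d/dy$.

Say that the profile has *level $\ell$* if $V\geqslant A=e^{-\ell}$ for $y\in[-\ell,-\ell/2]$. By (C.3), from the first pass onwards $f(t)\geqslant c(\varepsilon/t)^{1/2}$ on $[\varepsilon,1]$. Thus $V\geqslant c\varepsilon^{1/2}$ for $t\in[\varepsilon,1/2]$. After two passes the profile therefore has level $L/2+O(1)$.

Suppose that the level $\ell$ is large, and let $0\leqslant s(y)\leqslant\min\{V(y),A\ell^2\}$. On $[-\ell,0]$ we have $t^{-1/2}\leqslant A^{-1/2}$. Using $\phi(z)\geqslant z-z^2$ in (C.4) gives
$$\frac{dU}{dy}\geqslant\frac s2-A^{3/2}\ell^4\qquad\text{whenever }U\leqslant A\ell^2.$$
Integrate from $-\ell$, or from the last point at which $U\geqslant A\ell^2$ if there is one. This yields
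$$U(y)\geqslant\min\Big\{A\ell^2,\frac12\int_{-\ell}^ys\Big\}-A^{3/2}\ell^5,\qquad-\ell\leqslant y\leqslant0.$$
Take $s=A$ on $[-\ell,-\ell/2]$ and $s=0$ elsewhere. After the forward pass, $U\geqslant A\ell/5$ on $[-\ell/2,0]$.

Apply the same argument to the backward pass, integrating downwards from $0$, with $s=A\ell/5$ on $[-\ell/4,0]$ and $s=0$ elsewhere. It gives $V\geqslant A\ell^2/50$ on $[-\ell,-\ell/4]$. The new profile has level
$$\ell'=\ell-2\log\ell+\log50,$$
because $[-\ell',-\ell'/2]\subset[-\ell,-\ell/4]$.

The level falls from $L/2+O(1)$ to a constant in $\{1+o(1)\}L/(4\log L)$ pairs of passes. At that point, $V(-\ell)\geqslant A$ implies $\int_A^1f\geqslant A^{3/2}$, which is bounded below by a positive constant. This proves part 4.

**Step 6. The range $1/4<\beta<1/2$.** Consider the symmetric integral operator with kernel $\beta/\max(s,t)$ on $L^2[1,B]$. The Rayleigh quotient of $t^{-1/2}$ is at least $\beta(4-8/\log B)$. Fix $B$ so large that the top eigenvalue $\Lambda$ exceeds $1$. The kernel is continuous and positive, so $\Lambda$ has a continuous positive eigenfunction $\chi$. Normalize $\max\chi=1$, and put $c_0=\frac12(1-1/\Lambda)\min\chi$.

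Every pass satisfies $g\geqslant\phi\{\beta(u_f+v_f)\}$. Suppose that $f\geqslant c_0$ on $(0,b]$ and that $Bb\leqslant1$. One pass makes the profile at least $a\chi(t/b)$ on $[b,Bb]$, with $a=\phi(\beta c_0/B)$. The operator is invariant under scaling and $\phi(\Lambda a\chi)\geqslant\phi(\Lambda a)\chi$. Each further pass therefore replaces $a$ by $\phi(\Lambda a)$.

These iterates converge to $1-1/\Lambda$. After a number of passes depending only on $\beta$, we thus have $f\geqslant c_0$ on $(0,Bb]$. Starting from $b=\varepsilon$, we reach $b>1/B$ in $O(L)$ passes. This proves part 5 and completes the proof. □

## Appendix D Proof of Theorem 2.2

**Step 1. Reduction to the tree.** We follow the argument of [10]. Fix $i>m$ and a depth $k\geqslant1$. Explore the network from $i$ without expanding labelled nodes, and let $S$ be the set of unlabelled nodes at depth less than $k$. Reveal all labels outside $S$. This can only increase the optimal gain.

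The posterior of $(Y_j)_{j\in S}$ is proportional to the product of the predictor likelihoods, the factors $1+\rho Y_jY_l$ for links meeting $S$, and the factors for absent links. The size of $S$ and the number of links meeting it are $O_{\rm P}(1)$. Up to a term not involving $(Y_j)_{j\in S}$, the logarithm of the product over absent links is therefore
$$-\kappa\rho\sum_{j\in S}Y_j\sum_{l\notin S}\frac{Y_l}{\max(j,l)}+o_{\rm P}(1),$$
uniformly in $(Y_j)_{j\in S}$. By Hoeffding's inequality, $\max_{j>m}|\sum_lY_l/\max(j,l)|\to0$ in probability. Hence the absent links change the posterior by $o_{\rm P}(1)$ in total variation.

By the coupling in Lemma A.1, the gain at $i$ is at most $(x_i^{(k)})^{1/2}+o(1)$, uniformly in $i>m$. Here $x_i^{(k)}$ is the second moment of the root's posterior mean when the tree is observed to depth $k$ and the labels at depth $k$ are revealed.

**Step 2. The recursion.** We have $x_i^{(0)}=1$, and $x_i^{(k)}=1$ for $i\leqslant m$. The proof of Lemma A.2 gives, for $i>m$,
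$$x_i^{(k+1)}\leqslant\varepsilon+\frac14\sum_{j\ne i}\frac{x_j^{(k)}}{\max(i,j)}.$$
Put $e_k=(1-\sqrt\varepsilon/2)^k$. We claim that
$$x_i^{(k)}\leqslant(2\sqrt\varepsilon+e_k)\,t_i^{-1/2}.$$
This is clear for $k=0$ and for $i\leqslant m$. For the induction step, use
$$\sum_{j=1}^n\frac{t_j^{-1/2}}{\max(i,j)}\leqslant\int_0^1\frac{s^{-1/2}\,ds}{\max(s,t_i)}=4t_i^{-1/2}-2.$$
For $t_i>\varepsilon$, it follows that
$$x_i^{(k+1)}\leqslant\varepsilon+(2\sqrt\varepsilon+e_k)\Big(t_i^{-1/2}-\frac12\Big)\leqslant(2\sqrt\varepsilon+e_{k+1})\,t_i^{-1/2},$$
which proves the claim.

The average of $t_i^{-1/2}$ over $i>m$ is at most $2$. By Jensen's inequality, $\limsup_nG_n\leqslant(4\sqrt\varepsilon+2e_k)^{1/2}$. Letting $k\to\infty$ gives the bound $2\varepsilon^{1/4}$. □
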